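# The Prize Collecting Steiner Tree Problem: When Are the Gaps in the Tradeoff Curve Real?

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiplying the prizes of a Prize Collecting Steiner Tree instance by a growing factor traces out a cost/prize tradeoff curve. Johnson, Minkoff and Phillips found that the curves produced in this way by the Goemans-Williamson algorithm often begin with a *gap*, in which the tree leaps from the root alone to a sizable fraction of the total prize. We ask whether gaps of linear size remain when the trees are optimal, the instance is large, and the prizes are slightly uncertain. In our model, arbitrary bounded prizes are multiplied by independent, smooth, unbounded noise of finite variance, such as arbitrarily weak log-normal noise. The multiplier stays bounded away from 0 and infinity.

The answer changes at dimension 2. If the shortest-path metric has dimension greater than 2, in the sense of covering numbers, then with high probability there is no initial gap. On the square grid with arbitrary bounded edge costs, there is with high probability no gap anywhere. For weak noise, an initial gap can survive in every dimension below 2, and later gaps can survive under the hypothesis of the first result. As a corollary, for scores derived from our noise laws, critical greedy lattice animals have density zero in every dimension $d\ge2$.

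## 1 Problem Definitions

An instance of the *Prize Collecting Steiner Tree* (PCST) problem consists of a connected graph $G=(V,E)$ with $n$ vertices, edge costs $c(e)\ge0$, prizes $p(v)\ge0$, and a root $v_0$. All trees contain the root. We write $p(\cdot)$ and $c(\cdot)$ for total prize and total cost. Distances and diameters refer to shortest paths in $G$ under $c$.

Given a *multiplier* $\alpha$, the *net worth* of a tree is
$$NW_\alpha(T)=\alpha p(T)-c(T).$$
Let $OPT_\alpha$ be its maximum. The *loss* of $T$ at $\alpha$ is $OPT_\alpha-NW_\alpha(T)$. We need four further notions.

1. A *noise law* is the law of a positive random variable $X$ that has a density, mean 1, finite variance and unbounded support, and that is smooth in the following sense. For some $\kappa$ and all $0<\theta\le1/2$, the law of $(1-\theta)X$ has a density $r_\theta$ with respect to the law of $X$, and
$$\mathbb E\,r_\theta(X)^2\le1+\kappa\theta^2 .$$
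We put $\nu=(\mathbb EX^2)^{1/2}$.

2. A *perturbed instance* has prizes $p(v)=a(v)X_v$. The $X_v$ are independent copies of $X$, and the *nominal prizes* $a(v)\in[0,1]$ are arbitrary except that $a(v_0)=0$.

3. A *$(\delta,\eta)$-gap at $\alpha$* is a pair of trees, each with loss at most $\eta n$ at $\alpha$, whose prizes differ by at least $\delta n$. The gap is *initial* if one of the two is the trivial tree $\{v_0\}$. We always take $0<\delta\le 1$.

4. The graph has *dimension at least $d$, with constant $K$*, if for every $w$ with $1\le w<\operatorname{diam}(G)$, the set $V$ can be partitioned into at most $Kn/w^d$ sets of diameter at most $w$.

The main example of a noise law is $X=e^{\sigma Z-\sigma^2/2}$, where $Z$ is standard normal and $\sigma>0$ is as small as we please. Here $\mathbb E r_\theta^2=\exp(\ln^2(1-\theta)/\sigma^2)$. Another example is the exponential law, for which $\mathbb E r_\theta^2=1/(1-\theta^2)$. Vertices without a prize remain without one.

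A $(\delta,0)$-gap is a literal jump in the prize of the optimal tree. Excluding gaps for some $\eta>0$ is stronger, since it also excludes jumps between nearly optimal trees.

The following families have dimension at least $d$, with $K$ independent of $n$:

- $d$-dimensional cubic grids with edge costs in $[0,1]$;
- complete Euclidean graphs on any $n$ points of a $d$-dimensional cube of volume $n$;
- bounded-degree expanders with edge costs in $[0,1]$, for every $d$.

For the first two, partition into subcubes. For the third, use the Voronoi cells of a maximal set of vertices more than $w/2$ hops apart.

## 2 Motivation: Tradeoff Curves and Marginal Networks

Johnson, Minkoff and Phillips [14] generate tradeoff curves for network planning by running the Goemans-Williamson algorithm [10] with an increasing sequence of multipliers. On one street map, the first nontrivial tree already held 28.7% of the prize, and they report that such initial gaps are common. No multiplier serves a quota that falls inside a gap. The same difficulty is why Lagrangian algorithms for the $k$-MST problem must interpolate between two trees [6, 9].

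The same paper objects to net worth maximization because it can recommend a huge outlay for a negligible profit. An initial gap is exactly this situation: a tree collecting $\delta n$ is nearly optimal and only breaks even. We ask whether this can happen robustly, in the spirit of smoothed analysis [15]. We know of no earlier work on the question for the PCST problem. Our answers for perturbed instances are as follows.

| Graphs | Initial gap | Later gaps |
|---|---|---|
| Dimension at least $d$, where $d<2$ | can persist (Theorem 5.1) | can persist (Theorem 5.2) |
| Square grids, costs in $[0,1]$ | closes (Theorem 4.1) | close (Theorem 4.1) |
| Dimension at least $d$, where $d>2$ | closes (Theorem 3.1) | can persist (Theorem 5.2) |

The closest earlier results concern *greedy lattice animals*, the connected sets of maximum score in a box of $\mathbb Z^d$ with i.i.d. vertex scores. Dembo, Gandolfi and Kesten [8] established a phase transition for the maximum score. Hammond [11] proved that above the transition the optimal set has positive density, and he bounded its score at the critical point. He observed that zero density at the critical point would be the analogue of the absence of an infinite cluster in critical percolation, and that it would follow from a strict concavity hypothesis. We prove zero density for our class of scores in Corollary 4.1. For a mean-field model of trees, Aldous [2] predicted a continuous transition by nonrigorous methods.

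The planar theorem is an instance of the Imry-Ma phenomenon [13]. Aizenman and Wehr [1] proved this phenomenon for two-dimensional spin systems, and Dario, Harel and Peled [7] made it quantitative and removed translation invariance. Section 4 adapts the strategy of [7]. That approach compares the fluctuations in a region with the size of its boundary, and it fails in three dimensions, where spin systems can keep their jumps [12]. Our main result, Theorem 3.1, therefore needs a different argument, one that is specific to trees.

## 3 The Initial Gap Above Two Dimensions

**THEOREM 3.1.** *Fix $d>2$, $K$, $\delta$ and a noise law. There is an $\eta>0$ such that, on any graph of dimension at least $d$ with constant $K$, a perturbed instance has, with probability $1-O(1/n)$, no initial $(\delta,\eta)$-gap at any $\alpha\in[\delta,1/\delta]$.*

To see what this says about the curve, let $\alpha^*$ be the first multiplier at which an optimal tree collects at least $\delta n$, and suppose $\alpha^*\in[\delta,1/\delta]$. Then $OPT_{\alpha^*}>\eta n$. Hence for multipliers just below $\alpha^*$, the optimal trees collect between $\eta\delta n$ and $\delta n$.

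We derive the theorem from the following statement, which says that large optimal trees are profitable.

**THEOREM 3.2.** *Fix $d>2$, $K$ and a noise law. There is a constant $C$ such that the following holds for all $\delta\le1/2$, all $\alpha\ge\delta$, and all perturbed instances on graphs of dimension at least $d$ with constant $K$. If the optimal tree $T$ at $\alpha$ satisfies $\mathbb E\,p(T)\ge\delta n$, then*
$$\mathbb E\,OPT_\alpha\ \ge\ \delta^{C}\,\Pr[X\ge\delta^{-C}]\;n .$$

Since $X$ has a density, for fixed $\alpha>0$ all optimal trees almost surely contain the same vertices of positive prize. Thus $p(T)$ is well defined.

The idea is that the prize in a region of diameter $w$ fluctuates by about $w^{d/2}$, whereas one connection across the region costs at most $w$. The obstacle is that a tree may cross the region many times, so that one connection does not suffice to bypass it. Lemma 3.3 overcomes this by finding enough places where one connection does suffice.

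**3.1 Discounts and Firm Sets.** To *discount* a set $B$ by $\theta$ is to multiply its prizes by $1-\theta$. Write $p^\theta$ for the resulting prize vector. Small discounts are hard to detect, a fact that Chatterjee [5] uses in a similar way to bound fluctuations from below.

**LEMMA 3.1.** *Let $|B|=b$ and $\theta\le1/2$.*

*(a) For every event $\mathcal E$, we have $\Pr[p\in\mathcal E]\ge e^{-\kappa\theta^2b}\Pr[p^\theta\in\mathcal E]^2$. This remains true if the prizes outside $B$ are fixed.*

*(b) If $\kappa\theta^2b\le1$, then $|\mathbb Ef(p)-\mathbb Ef(p^\theta)|\le\theta\sqrt{2\kappa b}\,(\mathbb Ef(p)^2)^{1/2}$ for every square-integrable $f$.*

*Proof.* The likelihood ratio $r=\prod_{v\in B}r_\theta(X_v)$ has mean 1 and second moment at most $e^{\kappa\theta^2b}$. Apply Cauchy-Schwarz to $\mathbb E[r\mathbf 1_{\mathcal E}]$ and to $\mathbb E[(1-r)f]$, using $e^x-1\le2x$ on $[0,1]$. ∎

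Until the end of Section 3.3 we fix $\alpha$, write $\pi=\alpha p$, and drop the subscript from $NW$. Let $T$ be an optimal tree. Call $B\subseteq V$ *$t$-firm*, with discount $\theta\in(0,1)$, if

- $\theta\,\pi(T\cap B)\ge6t$, and
- $T$ has loss at most $t$ in the instance where $B$ is discounted by $\theta$.

Withdrawing from a firm set is expensive.

**LEMMA 3.2.** *Let $B$ be $t$-firm, let $H$ be a connected subgraph containing $v_0$, and let $S\subseteq V(H)$ satisfy $\pi(S\cap B)\le\frac23\pi(T\cap B)$. Then $\pi(S)-c(H)\le NW(T)-t$.*

*Proof.* Comparing a spanning tree of $H$ with $T$ in the discounted instance gives
$$\pi(S)-c(H)-\theta\pi(S\cap B)\le NW(T)-\theta\pi(T\cap B)+t .$$
Moreover $\theta\pi(T\cap B)-\theta\pi(S\cap B)\ge2t$. ∎

**3.2 From Firm Sets to Net Worth.** The next lemma is deterministic and holds in every graph.

**LEMMA 3.3.** *Let $w_0>0$ and $w_j=2^jw_0$, and let $t_j>0$ satisfy $\sum_{j\ge0}w_j/t_j\le1/32$. Let $T$ be an optimal tree, and let $R$ be a set of non-root vertices of $T$ such that every $v\in R$*

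*(i) has $\pi(v)\ge7w_0$, and*

*(ii) lies in a $t_j$-firm set of diameter at most $w_j$, for every $j$ with $w_j<\operatorname{diam}(G)$.*

*Then $NW(T)\ge2w_0|R|$.*

*Proof.* We may assume $R\neq\emptyset$. For a collection $Y$ of vertices and edges, let $nw(Y)=\pi(Y)-c(Y)$.

*Step 1: Decomposing the tree.* The *skeleton* is the union of the paths in $T$ from $R$ to the root. A *junction* is the root, a vertex of $R$, or a vertex with at least two children in the skeleton. There are at most $2|R|$ non-root junctions.

The *bead* of a skeleton vertex $x$ consists of $x$ and all the off-skeleton branches hanging from it, including their attaching edges. By optimality each such branch has $nw\ge0$. Hence the bead has $nw\ge\pi(x)\ge0$.

For each non-root junction, consider the path leading up to the next junction. The edges of this path, alternating with the beads of its interior vertices, form a sequence that we call a *link*. The links and the beads of the junctions partition $T$.

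Deleting a link $L$ from $T$ leaves two trees. Let $\rho(L)$ be the distance between them in $G$. We claim that every contiguous portion $I$ of $L$ satisfies
$$nw(I)\ge-\rho(L). \tag{1}$$
If $I$ begins and ends with an edge, then deleting $I$ leaves two trees at distance at most $\rho(L)$. They can be rejoined at that cost, so (1) follows from optimality. The other cases follow because beads have $nw\ge0$.

Put $\Sigma=\sum_L\rho(L)$. By (1) and (i),
$$NW(T)\ge7w_0|R|-\Sigma. \tag{2}$$

Give each junction bead a *budget* equal to its $nw$, and give each link $L$ the budget $nw(L)+2\rho(L)$. Budgets are nonnegative, and their total is
$$U=NW(T)+2\Sigma .$$
The complement in $L$ of a contiguous portion consists of at most two such portions. By (1), the $nw$ of any contiguous portion of $L$ is therefore at most the budget of $L$.

*Step 2: Finding isolated blocks.* Fix $j$ with $w_j<\operatorname{diam}(G)$. Call $L$ *wide* if $\rho(L)>w_j$, and let $m_j$ be the number of wide links. Deleting the wide links leaves $m_j+1$ subtrees, which we call *blocks*. The blocks form a rooted tree whose edges are the wide links. At least $m_j/2$ of the non-root blocks have at most one child. Let $Q$ be one of these.

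The block $Q$ contains a vertex $v\in R$. Indeed, its top vertex is a non-root junction. If that vertex is not in $R$, then two edge-disjoint skeleton paths descend from it to vertices of $R$. At most one of them contains a wide link, since $Q$ has at most one child.

Let $B\ni v$ be the firm set given by (ii). Let $Q^+$ be $Q$ together with its one or two adjacent wide links. Any vertex of $T$ outside $Q^+$ is separated from $v$ by a wide link, and so is at distance more than $w_j$ from $v$. Therefore $T\cap B\subseteq Q^+$.

*Step 3: Withdrawing from $B$.* We find a part $Y\subseteq Q^+$ that holds at least a third of $\pi(T\cap B)$ and can be given up cheaply.

If $Q$ has no child, take $Y=Q^+$ and delete it.

Otherwise, let $P$ be the path in $T$ from the top of the upper wide link to the bottom of the lower one. Let $x_1,x_2,\dots$ be its interior vertices, and let $C_i$ be the component of $T-E(P)$ containing $x_i$. Let $C_i$ and $C_{i'}$ be the first and last of these components that meet $B$. At least a third of $\pi(T\cap B)$ lies in $C_i$, in $C_{i'}$, or in the part of $Q^+$ strictly between them. Let $Y$ be such a part.

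- If $Y$ is $C_i$ or $C_{i'}$, delete all of it except its vertex on $P$.
- If $Y$ is the middle part, delete it, including the edges of $P$ from $x_i$ to $x_{i'}$. Both remaining trees meet $B$, so we can join them by a path of cost at most $w_j$.

In every case we obtain a connected subgraph $H$ containing $S=V(T)\setminus Y$, with
$$\pi(S)-c(H)\ge NW(T)-nw(Y)-w_j.$$
Lemma 3.2 now gives $nw(Y)\ge t_j-w_j\ge t_j/2$.

The part $Y$ contains each junction bead entirely or not at all, and it meets each link in a contiguous, possibly empty, portion. Hence the budgets within $Q^+$ total at least $t_j/2$.

*Step 4: Summing over scales.* Each link or junction bead belongs to at most two of the sets $Q^+$. Thus $(m_j/2)(t_j/2)\le2U$, that is, $m_j\le8U/t_j$. If $w_j\ge\operatorname{diam}(G)$, then no link is wide and the same bound holds.

Every link satisfies $\rho(L)\le w_0+\sum_{j:\,w_j<\rho(L)}w_j$. Consequently
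$$\Sigma\le2w_0|R|+\sum_jw_jm_j\le2w_0|R|+\frac{NW(T)+2\Sigma}{4},$$
and so $\Sigma\le4w_0|R|+NW(T)/2$. Substituting in (2) gives $\frac32NW(T)\ge3w_0|R|$. ∎

**3.3 Most of the Tree Lies in Firm Sets.** The following estimate plays the role of an isolation lemma (compare [4]).

**LEMMA 3.4.** *Let $B$ be a fixed set of $b$ vertices, with $\theta\le1/2$ and $\kappa\theta^2b\le1$. Let $\lambda(B)$ be the loss of $T$ when $B$ is discounted by $\theta$. Then $\mathbb E\lambda(B)\le\nu\sqrt{2\kappa}\,\alpha\theta^2b^{3/2}$.*

*Proof.* Let $f(p)=p(T\cap B)$, where $T$ is optimal for $p$, and let $T'$ be optimal for $p^\theta$. Since $T$ is at least as good as $T'$ before the discount,
$$\lambda(B)\le\alpha\theta\,\big(p(T\cap B)-p(T'\cap B)\big)\le\alpha\theta\,\big(f(p)-f(p^\theta)\big).$$
Apply Lemma 3.1(b), using $\mathbb Ef(p)^2\le\nu^2b^2$. ∎

*Proof of Theorem 3.2.* Implied constants depend only on $d$, $K$ and the noise law. Put $\gamma=(d-2)/9$ and $w_0=\delta^{-C_0}$, where $C_0$ is a large constant. At scale $w=w_j=2^jw_0$, set
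$$t=t_j=w^{1+\gamma},\qquad b=\lceil w^{2+8\gamma}\rceil,\qquad\theta=\frac{6tw^\gamma}{\alpha b}.$$
Then $\theta\sqrt b\le6w^{-2\gamma}/\delta$. For $C_0$ large enough, Lemma 3.4 applies at every scale, and $\sum_jw_j/t_j\le1/32$.

For each scale $w<\operatorname{diam}(G)$, fix a partition of $V$ into at most $Kn/w^d$ sets of diameter at most $w$. Divide each set into *cells* of exactly $b$ vertices, with fewer than $b$ vertices left over. A vertex of $T$ lies in a cell that is $t$-firm with discount $\theta$ unless one of three things happens.

1. The vertex is left over. There are at most $2Kw^{-\gamma}n$ such vertices, each of expected prize at most 1.
2. Its cell $B$ has $p(T\cap B)<w^{-\gamma}b$. The tree collects at most $w^{-\gamma}n$ in such cells.
3. Its cell has $\lambda(B)>t$. By Lemma 3.4 and Markov's inequality, a given cell does this with probability $O(\alpha\theta^2b^{3/2}/t)=O(w^{-\gamma}/\delta)$. By Cauchy-Schwarz, the expected total prize of such cells is $O(w^{-\gamma/2}\delta^{-1/2})n$.

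Summed over all scales, the expected prize affected is $O(w_0^{-\gamma/2}\delta^{-1/2})n$. This is at most $\delta n/2$ for $C_0$ large enough.

For $v$ with $a(v)>0$, let $\mathcal E_v$ be the event that some optimal tree contains $v$ and that, at every scale below the diameter, $v$ lies in a cell that is firm for this tree with the parameters above. We have shown that
$$\frac{\delta n}2\le\sum_v\mathbb E[p(v)\mathbf 1_{\mathcal E_v}]\le\nu\sum_va(v)\Pr[\mathcal E_v]^{1/2}.$$
Put $\beta=\delta/(4\nu)$. Each term in the last sum is at most 1, so at least $\beta n$ terms are at least $\beta$. The corresponding vertices have $a(v)\ge\beta$ and $\Pr[\mathcal E_v]\ge\beta^2$.

When the other prizes are fixed, $\mathcal E_v$ is increasing in $X_v$. Indeed, raising $X_v$ benefits a tree containing $v$ at least as much as any other tree, both in the original instance and in each discounted one. It also cannot decrease $\pi(T\cap B)$. Increasing events in one real variable are positively correlated, so for each of our $\beta n$ vertices,
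$$\Pr\big[\mathcal E_v\text{ and }\pi(v)\ge7w_0\big]\ge\beta^2\Pr\big[X\ge7w_0/(\beta\delta)\big].$$

Let $R$ be the set of vertices for which this joint event occurs. Almost surely all optimal trees contain the same vertices of positive prize, and so have the same firm sets. Lemma 3.3 therefore applies to $R$ and gives
$$\mathbb E\,OPT_\alpha\ge2w_0\,\beta^3\Pr\big[X\ge7w_0/(\beta\delta)\big]\,n .$$
This implies the stated bound for a suitable $C$. ∎

**3.4 Closing the Gap.** *Proof of Theorem 3.1.* Let $F(\alpha)=\mathbb E\,OPT_\alpha/n$, so that $F(0)=0$. If $\alpha<\alpha'$ and $T'$ is optimal at $\alpha'$, then
$$0\le F(\alpha')-F(\alpha)\le(\alpha'-\alpha)\,\mathbb Ep(T')/n\le\alpha'-\alpha. \tag{3}$$

Let $\eta_1n$ be the bound of Theorem 3.2 for the parameter $\delta/2$. It is positive because $X$ is unbounded. Put $h=\eta_1/2$ and $\eta=h\delta/10$. Let $\alpha_1$ be the largest $\alpha\in[0,1/\delta]$ with $F(\alpha)\le2\eta$, and let $\alpha_2=\alpha_1+h$.

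The Efron-Stein inequality gives $\operatorname{Var}OPT_\alpha\le\alpha^2n\operatorname{Var}X$. So with probability $1-O(1/n)$, both $OPT_{\alpha_1}$ and $OPT_{\alpha_2}$ differ from their means by less than $\eta n$. Assume this, and suppose there is an initial $(\delta,\eta)$-gap at some $\alpha\in[\delta,1/\delta]$. Then $OPT_\alpha\le\eta n$, and some tree $T$ has $p(T)\ge\delta n$ and $NW_\alpha(T)\ge-\eta n$.

If $\alpha>\alpha_1$, then $F(\alpha_1)=2\eta$. Hence $OPT_\alpha\ge OPT_{\alpha_1}>\eta n$, a contradiction.

If $\alpha\le\alpha_1$, then $\alpha_2\ge\delta$, and (3) gives $F(\alpha_2)\le2\eta+h<\eta_1$. By Theorem 3.2, the optimal tree at $\alpha_2$ has expected prize less than $\delta n/2$. Using (3) again, $F(\alpha_2)\le2\eta+h\delta/2=7\eta$, so $OPT_{\alpha_2}<8\eta n$. But $NW_{\alpha_2}(T)\ge h\delta n-\eta n=9\eta n$, again a contradiction. ∎

## 4 The Whole Curve in the Plane

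**THEOREM 4.1.** *Fix $\delta$ and a noise law. There is an $\eta>0$ such that, on the $\sqrt n\times\sqrt n$ grid with any edge costs in $[0,1]$, a perturbed instance has, with probability $1-O(1/n)$, no $(\delta,\eta)$-gap at any $\alpha\in[\delta,1/\delta]$.*

Thus every quota in the range swept by these multipliers is met, with excess less than $\delta n$, by a tree that is optimal for some multiplier.

A curve without gaps can also be computed in polynomial time. On planar graphs there is an approximation scheme for minimizing edge cost plus uncollected prize [3]. That optimum is at most $n$ here, so the scheme can return trees of loss at most $\eta n/2$. If we run it at multipliers spaced $\eta/4$ apart, then with high probability consecutive prizes differ by less than $\delta n$.

**4.1 Flat Squares.** Fix $\alpha\in[\delta,1/\delta]$. Choose $\epsilon>0$ so that $\epsilon+(5+2\nu^2)\sqrt\epsilon<\delta$, and put $\Lambda=56/\epsilon$ and $k=\lceil2/\sqrt\epsilon\,\rceil$.

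Let $Q$ be a $w\times w$ square of vertices that does not contain the root. Its *ring* is its boundary cycle, which costs at most $4w$. A *patch* is a set $E'$ of edges inside $Q$ together with a set $S\subseteq Q$, each of whose vertices lies on the ring or is connected to it by $E'$. The patch has prize $p(S)$ and value $\alpha p(S)-c(E')$.

Let $\Phi(Q)$ be the maximum value of a patch. The *deficit* of a patch is $\Phi(Q)$ minus its value. We call $Q$

- *rich* if $\Phi(Q)>\Lambda w$;
- *flat* if any two patches of deficit at most $\Lambda w$ have prizes differing by at most $\epsilon w^2$.

Both properties depend only on the costs and prizes within $Q$.

**LEMMA 4.1.** *There are $q>0$ and $w^*$, depending only on $\delta$, $\epsilon$ and the noise law, with the following property. Let $Q$ have side $w\ge w^*$, and let $Q'$ be a subsquare of side $w/k$. Condition on any prizes in $Q'$ with $p(Q')\le2|Q'|$. Then*

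*(a) $Q$ is flat with probability at least $q$;*

*(b) either $Q$ is rich with probability at least $1/2$, or $Q$ is flat and not rich with probability at least $q$.*

*Proof.* Let $A=Q\setminus Q'$, $N=\lceil8/\epsilon\rceil$, $h=8\Lambda/(\epsilon\delta w)$ and $s_i=1-ih$. Take $w^*$ so large that $(N+1)h\le1/2$ and $\Pr[p(A)\le2w^2]\ge3/4$.

Suppose $p(A)\le2w^2$. Let $g(s)$ be the value of $\Phi(Q)$ when the prizes in $A$ are multiplied by $s$. The function $g$ is convex, with slopes in $[0,2\alpha w^2]$. The numbers $m_i=(g(s_{i-1})-g(s_i))/h$ are therefore nonincreasing, and some $i\in\{1,\dots,N\}$ has $m_i-m_{i+1}\le2\alpha w^2/N$.

Consider a patch with deficit at most $\Lambda w$ at $s_i$, and let $y$ be its undiscounted prize in $A$. Evaluating the patch at $s_{i+1}$ and at $s_{i-1}$ shows that
$$m_{i+1}-\Lambda w/h\le\alpha y\le m_i+\Lambda w/h .$$
So $y$ is confined to an interval of length at most $2w^2/N+2\Lambda w/(\alpha h)\le\epsilon w^2/2$. Also $p(Q')\le\epsilon w^2/2$. Hence discounting $A$ by $ih$ makes $Q$ flat. A discount cannot turn a non-rich square into a rich one.

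It follows that some fixed $i$ yields a flat square with probability at least $3/(4N)$. If $Q$ is rich with probability less than $1/2$, then some fixed $i$ yields a flat, non-rich square with probability at least $1/(4N)$. Lemma 3.1(a) now gives both claims with
$$q=(4N)^{-2}e^{-\kappa(Nhw)^2},$$
which does not depend on $w$. ∎

**4.2 Covering the Grid.** Choose an even $J$ with $2(1-q)^{J/2}+e^{-J/16}\le\epsilon/2$. Choose an integer $w_0\ge w^*$ with $2\operatorname{Var}X/w_0^2\le\epsilon/2$. Put $w_j=k^jw_0$ and $W=w_{2J}$.

Pack the grid with aligned squares of side $W$, and discard the one containing the root, if any. This leaves $O(\sqrt n)$ vertices uncovered. Subdivide repeatedly, so that each covered vertex $v$ lies in a chain of squares $Q_0(v)\subset\dots\subset Q_{2J}(v)$, where the square of *level* $j$ has side $w_j$.

Call a covered vertex $v$ *lucky* if both of the following hold.

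1. Some $Q_j(v)$ with $J<j\le2J$ is flat.
2. Among $Q_1(v),\dots,Q_J(v)$, either one is flat and not rich, or at least $J/8$ are rich.

The second condition is needed because a tree may stay far from a square, and then it need not be nearly optimal there. The spin systems of [1, 7] do not have this difficulty.

**LEMMA 4.2.** *With probability $1-O(1/n)$, all but $3\epsilon n$ vertices are lucky.*

*Proof.* Fix a covered vertex $v$ and reveal the prizes along its chain from the inside out. By Chebyshev's inequality, the probability that some $p(Q_j(v))$ exceeds $2w_j^2$ is at most $\epsilon/2$. Until this happens, Lemma 4.1 applies at each step, and we know before the step which alternative of part (b) holds.

Apart from that exceptional event, condition 1 fails with probability at most $(1-q)^J$. Among levels $1,\dots,J$, one of the two alternatives holds at least $J/2$ times. The probability that the second holds $J/2$ times without producing a flat, non-rich square is at most $(1-q)^{J/2}$. By Hoeffding's inequality, the probability that the first holds $J/2$ times and produces fewer than $J/8$ rich squares is at most $e^{-J/16}$.

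So $v$ is lucky with probability at least $1-\epsilon$. Different squares of side $W$ are independent and have bounded size. Chebyshev's inequality completes the proof. ∎

**4.3 Comparing Two Trees.** *Proof of Theorem 4.1.* Put $\eta_0=\epsilon/(4JW^2)$. A tree induces a patch in each square $Q$, consisting of its vertices and edges inside $Q$. Call $Q$ *bad* for the tree if this patch has deficit greater than $\Lambda$ times the side of $Q$.

Let $T$ have loss at most $\eta_0n$, and fix a level, with side $w$. We use two facts.

*(F1) At most $\eta_0n$ squares of this level are both met by $T$ and bad for $T$.* In each such square, replace the edges of $T$ by the ring and an optimal patch. Paths of $T$ through the square can be rerouted along the ring, so connectivity is preserved. Each replacement gains at least $(\Lambda-4)w\ge1$.

*(F2) The squares of this level that are bad for $T$ cover at most $7n/\Lambda$ vertices.* Make the same replacement in every square of the level. The rings cost at most $4n/w$ in total. Connect them to the root using the root's column and the grid rows along the bottoms of the squares, at a further cost of at most $2n/w$. The deficits therefore sum to at most $\eta_0n+6n/w\le7n/w$, which gives the claim.

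Now let $T$ and $T'$ both have loss at most $\eta_0n$, and assume the event of Lemma 4.2. Set aside the following vertices:

- those that are not lucky, at most $3\epsilon n$ in number;
- those in a square of level $1,\dots,2J$ that one of the two trees meets and that is bad for that tree, at most $4J\eta_0nW^2=\epsilon n$ by (F1);
- those whose squares are bad for $T$ at $J/8$ or more of the levels $1,\dots,J$, at most $56n/\Lambda=\epsilon n$ by (F2).

Call a square *settled* if it is flat, it is not bad for $T$, and it is either missed by $T'$ or not bad for $T'$. A settled square $Q$ satisfies
$$p(T'\cap Q)\le p(T\cap Q)+\epsilon|Q|.$$

We claim that every remaining vertex $v$ lies in a settled square. The condition on $T'$ holds for all of $Q_1(v),\dots,Q_{2J}(v)$. If $T$ meets $Q_J(v)$, then it meets the flat square given by condition 1, and that square is settled.

If $T$ misses $Q_J(v)$, then for $j\le J$ the square $Q_j(v)$ is bad for $T$ exactly when it is rich. Fewer than $J/8$ of these squares are therefore rich. Condition 2 supplies one that is flat and not rich, and it is settled.

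The maximal settled squares are disjoint. Hence $p(T')-p(T)\le\epsilon n+p(Z)$, where $Z$ is the set of at most $5\epsilon n$ vertices outside them. With $\tau=\epsilon^{-1/2}$,
$$p(Z)\le\tau|Z|+\sum_{v\in V}(X_v-\tau)^+ .$$
Each summand has mean at most $\nu^2/\tau$ and finite variance. So with probability $1-O(1/n)$ the sum is at most $2\nu^2\sqrt\epsilon\,n$, and then $p(T')-p(T)<\delta n$. Thus, with probability $1-O(1/n)$, there is no $(\delta,\eta_0)$-gap at $\alpha$.

Finally, apply this to a finite set of multipliers with spacing at most $\eta_0/4$ in $[\delta,1/\delta]$. With probability $1-O(1/n)$ we have $p(V)\le2n$. Moving to the nearest of these multipliers then changes the loss of any tree by at most $\eta_0n/2$. The theorem follows with $\eta=\eta_0/2$. ∎

**4.4 Critical Lattice Animals.** Theorems 3.1 and 4.1 together cover cubic lattices of every dimension $d\ge2$.

**COROLLARY 4.1.** *Let $d\ge2$ and $\alpha>0$. Give the vertices of $\mathbb Z^d$ i.i.d. scores $\alpha A_vX_v-1$, where $X_v$ has a noise law and $A_v\in[0,1]$ is independent of $X_v$. Suppose the maximum score of a connected subset of an $n$-vertex cube is $o(n)$ in probability. Then the largest size of a connected subset attaining this maximum is also $o(n)$ in probability.*

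The *critical* case in [8, 11] is the one in which the best connected $m$-vertex set containing the origin has score $o(m)$. Hammond [11, Theorems 1.2 and 1.3 and the ensuing remark] shows that our hypothesis holds in that case whenever $\int_0^\infty\Pr[\text{score}>x]^{1/d}\,dx<\infty$. Log-normal and exponential noise both satisfy this tail condition.

*Proof.* Condition on the $A_v$ and use them as nominal prizes, with unit edge costs. Take a corner as the root and reset its prize to 0. This changes scores by an amount that is bounded in probability. The net worth of a tree is its score plus 1, so $OPT_\alpha=o(n)$.

A set of maximum score has score at least $-1$. If it has at least $\epsilon n$ vertices, its prize is therefore at least $\epsilon n/\alpha-o(n)$. Span it by a tree and join that tree to the root, at an extra cost of at most $dn^{1/d}=o(n)$. This gives an initial $(\delta,\eta)$-gap at $\alpha$ for $\delta=\min\{\alpha,1/\alpha,\epsilon/(2\alpha)\}$ and any fixed $\eta>0$. By Theorem 4.1 when $d=2$, and Theorem 3.1 when $d\ge3$, the probability of this tends to 0. ∎

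## 5 Gaps That Persist

In this section $s^2=\operatorname{Var}X$.

**5.1 Below Two Dimensions.** The threshold 2 in Theorem 3.1 cannot be lowered.

**THEOREM 5.1.** *For every $d<2$ there are $K$, $\delta>0$ and arbitrarily large instances of dimension at least $d$ with constant $K$ for which the following holds. For any noise law of sufficiently small variance and all large $n$, with probability at least $0.9$ the perturbed instance has an initial $(\delta,0)$-gap at some $\alpha\in[\delta,1/\delta]$.*

*Proof.* We may assume $d>1$. Take a complete binary tree of height $k$. Its $m=2^k$ leaves have nominal prize 1, and its other vertices have prize 0. Put $c_j=2^{j/d}$. The edge above a vertex of height $j<k$ costs $c_j$. The top vertex is joined to a new root at cost $2c_k$. Thus $n=2m$, and the total edge cost is at most $Mm$ for a constant $M=M(d)\ge1$.

A subtree of height $j$ has diameter $O(c_j)$. These subtrees, together with the remaining vertices as singletons, form a partition into $n/2^j$ sets. The graph has diameter $O(c_k)$, so it has dimension at least $d$.

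Let $W_j$ be the best net worth of a subtree whose top is a given vertex of height $j$. It obeys the strong pruning recursion of [14]:
$$W_0=\alpha X,\qquad W_{j+1}=(W_j-c_j)^++(W'_j-c_j)^+,$$
where $W_j'$ is an independent copy of $W_j$. Write $\mu_j=\mathbb EW_j$. By continuity there is a multiplier $\alpha_0\le M$ at which $\mu_k=c_k$. At $\alpha_0$ the recursion gives $\operatorname{Var}W_j\le2^jM^2s^2$. If $Ms\le1/2$, the standard deviation of $W_j$ is at most $c_j/2$, and so
$$\mu_{j+1}/2=\mathbb E(W_j-c_j)^+\le(\mu_j-c_j)^++c_j/4 .$$

Downward induction now gives $\mu_j\ge5c_j/4$ for all $j<k$. In particular $\alpha_0=\mu_0\ge1$. By Chebyshev's inequality,
$$\sum_{j<k}\Pr[W_j\le c_j]\le16M^2s^2\sum_{j\ge0}2^{j(1-2/d)}=O(s^2),$$
where the series converges because $d<2$.

Say that a leaf *survives* if, at $\alpha_0$, we have $W_j>c_j$ at the leaf and at each of its ancestors of height $j<k$. For small $s$, Markov's inequality shows that at least half the leaves survive with probability at least $0.95$. Each surviving leaf has prize at least $1/M$. With probability tending to 1, we also have $p(V)\ge m/2$, and $W_k<2c_k$ at $\alpha_0$.

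On these events, $W_k$ reaches $2c_k$ at some $\alpha^*\in[\alpha_0,2M]$. At $\alpha^*$ the trivial tree is optimal. So is the tree formed by the root edge and the strongly pruned subtree below it. Every $W_j$ is nondecreasing in $\alpha$, so the latter tree contains all surviving leaves. Its prize is at least $n/(4M)$, and we take $\delta=1/(4M)$. ∎

**5.2 Later Gaps.** The hypothesis of Theorem 3.1 does not imply the conclusion of Theorem 4.1. Note that a graph of diameter at most 6 has dimension at least $d$ for every $d$, with $K=6^d$.

**THEOREM 5.2.** *There are $\delta>0$ and arbitrarily large instances of diameter at most 6 for which the following holds. For any noise law of sufficiently small variance, with probability $1-O(1/n)$ the perturbed instance has a $(\delta,0)$-gap, between two nontrivial trees, at some $\alpha\in[5,15]$.*

*Proof.* Take a $D$-regular bipartite expander with sides $Y$ and $Z$ of size $m$, in which every vertex set $S$ has at least $hD\min\{|S|,2m-|S|\}$ outgoing edges. Here $D$ and $h>0$ are constants. Call its vertices *hubs*.

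Hubs in $Y$ have nominal prize $1/10$ and are joined to the root at cost 2. Hubs in $Z$ have prize 0 and are joined to the root at cost 1. Subdivide each expander edge by a *terminal* of nominal prize 1, and give both halves cost 2. Every vertex is within distance 3 of the root.

First use the nominal prizes, with $\alpha\in[5,15]$. Suppose a tree has hub set $C$, misses $u$ terminals, and has $x=|C\cap Y|$. Charging each vertex for the edge to its parent gives
$$NW_\alpha\le(\alpha-2)(Dm-u)-|C|+(\alpha/10-1)x .$$

Let $e_i$ be the number of expander edges with exactly $i$ ends in $C$. Then $e_2-e_0=D(|C|-m)$ and $e_0\le u$. The set $(Y\cap C)\cup(Z\setminus C)$ has $e_0+e_2$ outgoing edges, so
$$hD\min\{x,m-x\}\le D(|C|-m)+2u.$$
Therefore
$$NW_\alpha\le(\alpha-2)Dm-m+(\alpha/10-1)x-u-h\min\{x,m-x\}.$$

Equality is attained by trees that collect all terminals and use $C=Y$ or $C=Z$. Hence every tree has loss at least $u+h\min\{x,m-x\}$. Its loss is also at least $x/2$ when $\alpha=5$, and at least $(m-x)/2$ when $\alpha=15$.

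Now perturb the prizes. With probability $1-O(1/n)$ we have $\sum_v|p(v)-a(v)|\le2sn$. Every optimal tree then has nominal loss at most $30sn$. For small $s$, such a tree has $u\le m/100$, and either $x\le m/10$ or $x\ge9m/10$. The first kind occurs at $\alpha=5$ and the second at $\alpha=15$.

The multipliers at which each kind is optimal form a closed set. These two sets cover $[5,15]$, so they intersect. At a common point, two optimal trees differ in prize by at least $0.08m-0.01m-2sn$. For small $s$ this is at least $m/20=\Omega(n)$. ∎

## 6 Conclusion

Under slight uncertainty in the prizes, a large optimal tree that merely breaks even is a low-dimensional phenomenon. It can occur in every dimension below 2, but not on square grids and not in any dimension above 2.

These results concern optimal and nearly optimal trees. They do not determine whether the curve of the Goemans-Williamson algorithm itself has a gap in the limit. They are also asymptotic. Our proof of Theorem 4.1 needs $n$ to be doubly exponential in a power of $1/\delta$, so it is consistent with large gaps on street maps of the sizes studied in [14].

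Two further cases remain open. One is bounded noise, including the uniform prizes used in the experiments of [14]. The other is the initial gap in general graphs of dimension exactly 2, where the series in Lemma 3.3 diverges and the rings of Section 4 are not available.
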